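# On Which Graphs Do Targeted Messages Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

A message in a graph neural network (GNN) may depend on its sender alone (1-GNNs) or on sender and recipient (2-GNNs). Grohe and Rosenbluth (LICS'24) compared the two versions over the class of all graphs. We ask how the comparison depends on the structure of the input graphs, and we give an answer for every class closed under subgraphs.

The deciding parameter is the *$L$-round peeling number*, the least $k$ such that $L$ rounds of deleting all vertices of degree at most $k$ leave nothing. In the non-uniform setting it is, up to a factor $O(\log^2 n)$, the message dimension that an $L$-layer 1-GNN needs to replace a two-layer 2-GNN with SUM aggregation. On forests and planar graphs this is $n^{1/L}$. In the uniform setting, with semialgebraic message and combination functions and SUM aggregation, the two versions are equally expressive on a class exactly if the class omits some tree.

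The lower bound rests on a graph-theoretic result: every graph of large peeling number has subgraphs that locally look like any given small graph.

## 1 Introduction

This paper starts from a question about two GNN architectures. The answer leads to a question in extremal graph theory, namely which graphs can be imitated locally inside a given host graph.

### Graph Neural Networks

In each layer of a GNN, every vertex aggregates vectors sent by its neighbours and uses the result to update its state. In a *1-GNN*, a vertex sends the same vector to all neighbours. In a *2-GNN*, the vector may be *targeted*, that is, depend on the state of the recipient.

Grohe and Rosenbluth [10] showed that some 2-GNN with SUM aggregation and ReLU activations has no equivalent 1-GNN of the same kind. They also showed that the difference disappears for families with one network for each input order $n$, even if the families must have polynomial size and bounded depth. We call such families *efficient*.

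Their simulation passes through counting logics and only gives an unspecified polynomial bound on the dimension of the messages. This dimension matters. A main practical argument for 1-GNNs is that they store one message per vertex, whereas 2-GNNs store one per edge [14], and the advantage is lost if the messages become long. Let the *bandwidth* of a GNN be the sum of the message dimensions of its layers. Our question is:

> *On which classes of graphs can targeted messages be eliminated, and how much bandwidth does it take?*

We consider *monotone* classes, that is, classes closed under taking subgraphs. Write $\mathrm{pl}_L(G)$ for the $L$-round peeling number of $G$, and $\mathrm{pl}_L(\mathcal C,n)$ for its maximum over the graphs of order $n$ in $\mathcal C$. Let $\mathcal Q_=$ be the query that selects the vertices having a neighbour of the same degree. It is computed by a two-layer 2-GNN with SUM aggregation.

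**Theorem 1.1.** *Let $\mathcal C$ be a monotone class, and fix $L\ge3$.*

1. *Every query computed by a two-layer ReLU 2-GNN with SUM aggregation is computed on $\mathcal C$ by an efficient family of $L$-layer ReLU 1-GNNs of bandwidth $O(1+\mathrm{pl}_L(\mathcal C,n))$. For 2-GNNs with $d\ge2$ layers, the same holds with $L+2d-4$ layers* (Theorem 4.2).
2. *Every efficient family of $L$-layer ReLU 1-GNNs computing $\mathcal Q_=$ on $\mathcal C$ has bandwidth $\Omega(\mathrm{pl}_L(\mathcal C,n)/\log^2n)$, even if it mixes SUM, MEAN and MAX aggregation* (Theorem 4.7).

The two bounds involve the same $L$, so the theorem determines the benefit of each additional layer. On forests and planar graphs the optimal bandwidth is $n^{1/L}$, up to logarithmic factors. If any constant number of layers is allowed, the optimal exponent is that of the number of edges per vertex (Corollary 4.8). In the worst case over a monotone class, then, storing one message per vertex saves at most polylogarithmic factors.

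For a single network that has to work on all graphs of a class, we obtain a dichotomy. Fix an o-minimal expansion of the real field, and call a GNN *definable* if its message and combination functions are definable in it. The basic case is that of semialgebraic functions. Adding the exponential function also covers the logistic function and $\tanh$.

**Theorem 1.2.** *For a monotone class $\mathcal C$, the following are equivalent.*

1. *Every query computed by a definable 2-GNN with SUM and MEAN aggregation is computed on $\mathcal C$ by a definable 1-GNN with SUM aggregation.*
2. *The query $\mathcal Q_=$ is computed on $\mathcal C$ by a definable 1-GNN with SUM, MEAN and MAX aggregation.*
3. *Some tree does not belong to $\mathcal C$.*

### Sparse Graphs

It is not surprising that targeted messages are dispensable on graphs of bounded degree. But a class that omits a tree may have vertices whose neighbours are in arbitrarily many different states. The next example shows how we handle these, and where the method has to stop.

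**Example 1.3.** Let the states $x_v$ be real numbers, and suppose that $v$ needs $\sum_{u\in N(v)}g(x_v,x_u)$.

1. In a star, a leaf $u$ hears only the centre $v$. It learns $x_v$ and then broadcasts $g(x_v,x_u)$.
2. Subdivide every edge of a large clique once. A subdividing vertex $u$ learns the states $x,x'$ of its two neighbours from $x+x'$ and $x^2+x'^2$. It now has two messages to deliver, and each recipient only sees a sum over many senders. We let $u$ broadcast the coefficients of an affine function $F_u$ with $F_u(x)=g(x,x_u)$ and $F_u(x')=g(x',x_u)$. A vertex $v$ of the clique receives the coefficients of $\sum_uF_u$ and evaluates this function at its own state.
3. In a tree of height $L$ with large degrees, this works near the leaves. However, during $L$ layers the root may see exactly what a vertex of a dense graph sees. Lower bounds for dense graphs therefore apply to trees.

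A dense graph on $n$ vertices can have peeling number far above $n^{1/L}$, and then it has no room for the tree required in (3). The following theorem provides a substitute. Informally, $(H,v)$ *$L$-covers* $(B,\beta)$ if the two rooted graphs have the same unravelling up to depth $L$.

**Theorem 1.4.** *Let $L\ge1$, and let $G$ and $B$ be graphs of orders $n\ge2$ and $b$ with*
$$\mathrm{pl}_L(G)\ge5000\,L^4\,b\ln n .$$
*Then for every $\beta\in V(B)$ there are a spanning subgraph $H$ of $G$ and a vertex $v$ such that $(H,v)$ $L$-covers $(B,\beta)$.*

Apart from [10], the closest earlier work concerns the resources of GNNs. Loukas [11] derives trade-offs between depth and width from distributed lower bounds. The cost of simulating the Weisfeiler-Leman algorithm is studied in [1, 8]. Corso et al. [7] show that $k$ continuous aggregators are needed to identify multisets of $k$ reals, and that moments suffice. None of these works classifies graph classes by the power of targeted messages.

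Several of our tools are known. The peeling process is the H-partition of Barenboim and Elkin [3]. Becker et al. [6] use power sums to reconstruct graphs of bounded degeneracy. Storing key-value pairs in an interpolation polynomial is a standard device in cryptography. The invariance of anonymous algorithms under coverings goes back to Angluin [2], and our proof of Theorem 1.4 uses the nested matchings of Pyber [13].

For the class of all graphs, our lower bounds are short applications of VC-dimension arguments from [4, 12]. In particular, these separate 2-GNNs from 1-GNNs with SUM, MEAN and MAX, as asked for in [10]. The contribution of this paper is the classification of all monotone classes.

Section 2 fixes the terminology. Section 3 is purely combinatorial and proves Theorem 1.4. Theorem 1.1 is proved in Section 4, and Theorem 1.2 in Section 5. Three routine proofs are in the appendix.

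## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a statement $\varphi$, the value $[\![\varphi]\!]$ is $1$ if $\varphi$ holds and $0$ otherwise.

### 2.1 Graphs and Queries

Graphs are finite, simple and undirected, and $N_G(v)$ is the set of neighbours of $v$. A graph is *$a$-degenerate* if each nonempty subgraph has a vertex of degree at most $a$. A *labelled graph* has a vector in $\{0,1\}^\ell$ at each vertex, for a fixed $\ell\ge0$. A *query* assigns to each labelled graph a set of vertices, invariantly under isomorphism. Graph classes consist of unlabelled graphs, and "on $\mathcal C$" means on all labellings of graphs in $\mathcal C$.

### 2.2 Networks

We use the model of [10]. A layer of a 2-GNN replaces the state $x_v\in\mathbb R^p$ of each vertex $v$ by
$$\mathsf{comb}\Big(x_v,\ \mathsf{agg}\{\!\{\mathsf{msg}(x_v,x_u)\mid u\in N_G(v)\}\!\}\Big).$$
Here $\mathsf{msg}$ takes values in $\mathbb R^q$, and $q\ge1$ is the *message dimension*. In a 1-GNN, the message is $\mathsf{msg}(x_u)$. Each coordinate is aggregated by one of SUM, MEAN and MAX, with value $0$ on the empty multiset. The initial states are the labels. A GNN *computes* a query if its final output is at least $3/4$ at the selected vertices and at most $1/4$ at the others.

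In a *ReLU GNN*, the functions $\mathsf{msg}$ and $\mathsf{comb}$ are given by feedforward networks (FNNs) with at least one layer, whose activations are $\mathrm{relu}(x)=\max\{x,0\}$ or the identity. Weights are rational unless stated otherwise. The *size* is the bit length of the description, and the *depth* is the sum of the depths of all the FNNs.

To compute $\mathcal Q_=$ by a ReLU 2-GNN, first compute the degrees. Then sum the messages $\mathrm{relu}(1-|x_v-x_u|)$ and cap the result at $1$.

## 3 Peeling and Local Covers

### 3.1 The Peeling Number

For a graph $G$ and a threshold $k\in\mathbb N$, let
$$U_0=V(G),\qquad U_{i+1}=\{v\in U_i : |N_G(v)\cap U_i|>k\}.$$
These sets shrink as $k$ grows. The *$r$-round peeling number* $\mathrm{pl}_r(G)$ is the least $k$ for which $U_r=\emptyset$. For $r=1$ it is the maximum degree, and for large $r$ it is the degeneracy.

**Lemma 3.1.** *Let $G$ have order $n$, and let $r,m,a\ge1$.*

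1. *If $G$ contains the complete $m$-ary tree of height $r$, or a nonempty subgraph of minimum degree at least $m$, then $\mathrm{pl}_r(G)\ge m$.*
2. *If $\mathrm{pl}_r(G)\ge r$, then $G$ contains every tree of order at most $r$.*
3. *If $G$ is $a$-degenerate, then $\mathrm{pl}_r(G)\le(2a)^{1-1/r}n^{1/r}$.*

The proof is in Appendix A.

### 3.2 Local Covers

We say that $(H,v)$ *$L$-covers* $(B,\beta)$ if there are disjoint sets $X_0=\{v\},X_1,\dots,X_L\subseteq V(H)$ and a map $h:\bigcup_iX_i\to V(B)$ with $h(v)=\beta$ such that, for all $i<L$ and $x\in X_i$:

- $N_H(x)\subseteq X_{i-1}\cup X_{i+1}$, where $X_{-1}=\emptyset$;
- $h$ maps $N_H(x)$ bijectively onto $N_B(h(x))$.

For example, $(B,\beta)$ is $L$-covered by the tree of non-backtracking walks of length at most $L$ from $\beta$.

**Lemma 3.2.** *Let $(H,v)$ $L$-cover $(B,\beta)$, where $L\ge2$ and the graphs are unlabelled. Then every GNN with at most $L$ layers has the same output at $v$ and at $\beta$. Moreover, $v\in\mathcal Q_=(H)$ if and only if $\beta\in\mathcal Q_=(B)$.*

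*Proof.* By induction on $t$, after $t$ layers each $x\in X_i$ with $i\le L-t$ has the same state as $h(x)$. The second assertion holds because $h$ preserves degrees on $X_0\cup X_1$. ∎

### 3.3 Proof of Theorem 1.4

Let $\kappa=\mathrm{pl}_L(G)$. Since $\kappa<n$, the hypothesis implies $\kappa\ge4L$ and $n\ge6Lb$. We first find a layered structure in $G$ whose backward degrees do not exceed its forward degrees. A random colouring then splits this structure into matchings, from which we assemble $H$.

*Claim 1. There are an integer $\Delta\ge\kappa/(8L)$, nonempty sets $W_0,\dots,W_L\subseteq V(G)$, not necessarily disjoint, and sets $E_i\subseteq W_i\times W_{i+1}$ of pairs adjacent in $G$, for $0\le i<L$, with the following property. In $E_i$, every $x\in W_i$ has at least $\Delta$ successors, and every $y\in W_{i+1}$ has at most $\Delta$ predecessors.*

*Proof.* Let $\delta=\lfloor\kappa/2\rfloor$.

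*Case 1: $G$ is $\delta$-degenerate.* Order the vertices so that each has at most $\delta$ later neighbours. Peel with threshold $\kappa-1$, and let $W_i=U_{L-i}$. These sets are nonempty, and each vertex of $W_i$ has at least $\kappa$ neighbours in $W_{i+1}$. Let $E_i$ consist of the adjacent pairs $(x,y)\in W_i\times W_{i+1}$ in which $y$ is earlier than $x$. Then $x$ has at least $\kappa-\delta\ge\delta$ successors, and $y$ has at most $\delta$ predecessors. Take $\Delta=\delta$.

*Case 2: $G$ has a subgraph of minimum degree greater than $\kappa/2$.* A maximum cut of this subgraph gives a bipartite graph $G_0$ of minimum degree at least $t=\lceil\kappa/4\rceil$. Let $A_0$ be its larger side. We construct $t$ edge-disjoint nonempty matchings with nested vertex sets.

Suppose that $j<t$, and that we have $G_j\subseteq G_0$ and a nonempty $A_j\subseteq A_0$ such that $|N_{G_j}(A_j)|\le|A_j|$ and all vertices of $A_j$ have degree at least $t-j$ in $G_j$. Choose a minimal nonempty $A_{j+1}\subseteq A_j$ with $|N_{G_j}(A_{j+1})|\le|A_{j+1}|$.

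Equality holds here. For a singleton this is because degrees are positive, and otherwise it follows from minimality after deleting one vertex. By minimality, proper subsets satisfy Hall's condition as well. So $G_j$ has a perfect matching between $A_{j+1}$ and $N_{G_j}(A_{j+1})$. Delete its edges to obtain $G_{j+1}$. The assumptions now hold for $j+1$, and all later matchings lie within the vertex set of this one.

Number the matchings in reverse, so that $V(M_1)\subseteq\dots\subseteq V(M_t)$. Let $\Delta=\lfloor t/L\rfloor\ge\kappa/(8L)$, let $W_0=V(M_1)$, and let $W_i=V(M_{i\Delta})$ for $i\in[L]$. Let $E_i$ consist of the pairs $(x,y)$ with $x\in W_i$ and $xy\in M_j$ for some $j$ with $i\Delta<j\le(i+1)\Delta$. Each of these $\Delta$ matchings covers $W_i$ and lies within $W_{i+1}$. This gives both degree conditions. ⌟

Let
$$\pi_i=\frac{(1+1/L)^i}{6Lb},\qquad \tau_i=\Big(1+\frac1{2L}\Big)\Delta\pi_i=\Big(1-\frac1{2L+2}\Big)\Delta\pi_{i+1}.$$
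Independently for each vertex of $G$, choose at most one *colour* from $\{0,\dots,L\}\times V(B)$, where $(i,\gamma)$ has probability $\pi_i$. This is possible because the probabilities sum to at most $(L+1)e/(6L)<1$. Let $Y(i,\gamma)$ be the set of vertices in $W_i$ with colour $(i,\gamma)$. Fix any $v\in W_0$.

*Claim 2. For some colouring, $v\in Y(0,\beta)$, and for all $i<L$ and $\gamma,\gamma'\in V(B)$ there is an injection $f_{i,\gamma,\gamma'}:Y(i,\gamma)\to Y(i+1,\gamma')$ mapping each vertex to one of its neighbours in $G$.*

*Proof.* For $i<L$ and $\gamma\in V(B)$, consider the following bad events:

- a given $x\in W_i$ has fewer than $\tau_i$ successors in $E_i$ of colour $(i+1,\gamma)$;
- a given $y\in W_{i+1}$ has more than $\tau_i$ predecessors in $E_i$ of colour $(i,\gamma)$.

The first count is binomial with mean at least $\Delta\pi_{i+1}$, and the second is binomial with mean at most $\Delta\pi_i$. Apply the Chernoff bounds $e^{-\varepsilon^2\mu/2}$ for the lower tail and $e^{-\varepsilon^2\mu/3}$ for the upper tail, with $\varepsilon=1/(2L+2)$ and $\varepsilon=1/(2L)$, respectively. Each bad event has probability at most
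$$\exp\Big(-\frac{\Delta\pi_0}{32L^2}\Big)\le\exp\Big(-\frac{\kappa}{1536L^4b}\Big)<n^{-3}.$$
There are at most $2Lbn\le n^2$ bad events, whereas $v$ receives the colour $(0,\beta)$ with probability $\pi_0\ge1/n$. So for some colouring, $v$ has this colour and no bad event occurs.

In the bipartite graph formed by $E_i$ between $Y(i,\gamma)$ and $Y(i+1,\gamma')$, the degrees are then at least $\tau_i>0$ on the first side and at most $\tau_i$ on the second. Hall's theorem yields the injection. ⌟

For a vertex $x$ of colour $(i,\gamma)$, let $h(x)=\gamma$. Start with $X_0=\{v\}$ and the edgeless graph $H$ on $V(G)$. For $i=0,\dots,L-1$, consider each $x\in X_i$ and each $\gamma'\in N_B(h(x))$. If $x$ has no $H$-neighbour in $X_{i-1}$ with image $\gamma'$, put $y=f_{i,h(x),\gamma'}(x)$ into $X_{i+1}$ and add the edge $xy$ to $H$.

We have $X_i\subseteq\bigcup_\gamma Y(i,\gamma)$, so the sets $X_i$ are disjoint. A vertex $y\in X_{i+1}$ may be reached several times. Its $H$-neighbours in $X_i$ have images in $N_B(h(y))$, and these images are distinct because each $f_{i,\gamma,h(y)}$ is injective. If $i+1<L$, the next step gives $y$ exactly one neighbour for each missing image. The first step does the same for $v$. Hence $(H,v)$ $L$-covers $(B,\beta)$. ∎

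## 4 Non-uniform Simulation

### 4.1 Replacing One Layer

We extend the idea of Example 1.3(2) in a form that will also serve in Section 5. Let $\mathbb K$ be $\mathbb R$ or a prime field with more than $|V(G)|$ elements. Suppose that the vertices have states $x_v\in\mathbb K^p$, and let $g:\mathbb K^p\times\mathbb K^p\to\mathbb K^q$.

Let $\mu(x)$ be the vector of all $\binom{k+p}{p}$ monomials of degree at most $k$ in $x$. For a multiset $M$, let $\mu(M)=\sum_{y\in M}\mu(y)$. Assume that we have two functions that satisfy the following for all states $x$ and all multisets $M$ of at most $k$ states:

- $\mathsf{gather}(x,\mu(M))=\sum_{y\in M}g(x,y)$;
- $\mathsf{fit}(x,\mu(M))$ is the coefficient vector of a polynomial map $F:\mathbb K^p\to\mathbb K^q$ of degree at most $k$ with $F(y)=g(y,x)$ for all $y\in M$.

**Lemma 4.1.** *Let $r\ge2$ and $\mathrm{pl}_r(G)\le k$. Suppose that each vertex knows its state and to which of the sets $U_0,\dots,U_{r-2}$ for the threshold $k$ it belongs. Then two rounds of untargeted messages with SUM aggregation, of total dimension at most $r(q+1)\binom{k+p}{p}$, allow every $v$ to compute $\sum_{u\in N_G(v)}g(x_v,x_u)$.*

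*Proof.* Let the *level* $\lambda(v)$ be the $i\in[r]$ with $v\in U_{i-1}\setminus U_i$. Let $M_v$ be the multiset of states of the neighbours of $v$ of level at least $\lambda(v)$. Then $|M_v|\le k$. Messages are divided into blocks, which are zero unless specified.

In the first round, $u$ writes $\mu(x_u)$ into every block $i\in[r-1]$ with $u\in U_{i-1}$. In the sum received by $v$, the constant monomial of block $r-1$ gives $|N_G(v)\cap U_{r-2}|$. So $v$ learns whether it lies in $U_{r-1}$, and hence learns its level. If $\lambda(v)<r$, then block $\lambda(v)$ equals $\mu(M_v)$.

In the second round, each $u$ of level $r$ writes $\mu(x_u)$ into block $r$. This supplies $\mu(M_v)$ to the vertices $v$ of level $r$. Each $u$ of level $i<r$ writes $\mathsf{fit}(x_u,\mu(M_u))$ into block $i$; call this polynomial $F_u$. By adding the blocks $i<\lambda(v)$, the vertex $v$ obtains the coefficients of
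$$F^v=\sum_{u\in N_G(v),\ \lambda(u)<\lambda(v)}F_u .$$
For each $u$ in this sum we have $x_v\in M_u$, and so $F_u(x_v)=g(x_v,x_u)$. Therefore
$$\sum_{u\in N_G(v)}g(x_v,x_u)=\mathsf{gather}(x_v,\mu(M_v))+F^v(x_v).\qquad∎$$

### 4.2 The Upper Bound

**Theorem 4.2.** *For every ReLU 2-GNN $\mathfrak N$ with SUM aggregation and $d\ge2$ layers there is a constant $c$ with the following property. For all $n\ge2$, $r\ge3$ and $k\in[n]$, some ReLU 1-GNN with SUM aggregation has the same output as $\mathfrak N$ on all labelled graphs $G$ of order at most $n$ with $\mathrm{pl}_r(G)\le k$. It has $r+2d-4$ layers, bandwidth at most $crk$, depth at most $cr$, and size at most $(rn)^c$.*

We work over $\mathbb F_P$ for a prime $P$ with $n^2<P\le n^{O(1)}$, and represent its elements by $0,\dots,P-1$. Call a function between powers of $\mathbb F_P$ *easy* if an FNN of constant depth and size $(rn)^{O(1)}$ computes it on these representatives. We may compose a constant number of easy functions and run polynomially many in parallel. The next two lemmas are proved in Appendix B.

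**Lemma 4.3.** *All functions of a constant number of arguments are easy. So are sums and products of polynomially many arguments. Reduction modulo $P$ of polynomially bounded nonnegative integers is possible within the same bounds.*

**Lemma 4.4.** *Let $p=1$ and $k\le n$, let $q$ be constant, and let all states be nonzero. For every $g$, the functions $\mathsf{gather}$ and $\mathsf{fit}$ exist and can be chosen to be easy.*

*Proof of Theorem 4.2.* The weights of $\mathfrak N$ are rational. By induction over its layers, there are constants $C,c_0$ such that, on labelled graphs of order at most $n$, all coordinates of states, messages and sums of messages have the form $j/C$ with $j\in\mathbb Z$ and $|j|\le n^{c_0}$. So only $n^{O(1)}$ states occur. Choose $P$ larger than their number and than $2n^{c_0}$, and encode each state by a nonzero element of $\mathbb F_P$.

For a layer of $\mathfrak N$, let $g$ be $C\cdot\mathsf{msg}\bmod P$ on the codes of pairs of states that can occur on an edge, and $0$ elsewhere. The sum $\sum_ug(x_v,x_u)\in\mathbb F_P^q$ determines the real sum of the messages. Thus the code of the next state is a function of $q+1$ field elements, and is easy.

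In the first layer of the 1-GNN, each vertex broadcasts the one-hot encoding of its label. Its own label and the $2^\ell$ counts it receives determine its state after the first layer of $\mathfrak N$, and also whether it belongs to $U_1$. In layer $i=2,\dots,r-2$, each vertex $u$ broadcasts $[\![u\in U_{i-1}]\!]$ and learns $[\![u\in U_i]\!]$. These bits are kept in the state.

Each of the other $d-1$ layers of $\mathfrak N$ is replaced by the two rounds of Lemma 4.1 with $p=1$, reducing all received sums modulo $P$. Selecting and adding blocks amounts to sums of products with the bits $[\![v\in U_i]\!]$ and their differences. So all local computations are easy by Lemmas 4.3 and 4.4. Finally, a table lookup, as in (B.1), turns the last code into the output of $\mathfrak N$.

There are $r-2+2(d-1)$ layers, each of constant depth, and the bandwidth is $O(rk)$. ∎

### 4.3 The Lower Bound

Let $A$ be a graph with pairwise nonadjacent vertices $a_1,\dots,a_m$ such that $a_i$ has degree $i$ and all other vertices have degree at most $m$. For $S\subseteq[m]$, form a graph $B_S$ as follows. Take $A$ and a disjoint copy $A'$, delete all edges at $a'_j$ for each $j\notin S$, and then add all edges $a_ia'_j$ for $i,j\in[m]$.

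In $B_S$, the degree of $a_i$ is $m+i$. The degree of $a'_j$ is $m+j$ if $j\in S$ and $m$ otherwise. Hence
$$a_i\in\mathcal Q_=(B_S)\iff i\in S.\tag{4.1}$$

Let $\mathfrak N$ be a 1-GNN of bandwidth $w$, and let $z\in\mathbb R^w$ have one entry for each message coordinate of each layer. The *run with input $z$* is the run of $\mathfrak N$ on $A$ with one change. When $a_i$ receives the values $t_1,\dots,t_i$ in the coordinate belonging to $z_j$, it uses
$$z_j+\sum_h t_h,\qquad\frac{z_j+\sum_h t_h}{m+i},\qquad\text{or}\qquad\max\{z_j,t_1,\dots,t_i\}$$
in place of their SUM, MEAN or MAX, respectively. Let $\Phi_i(z)$ be the output at $a_i$.

**Lemma 4.5.** *If $\mathfrak N$ computes $\mathcal Q_=$ on $B_S$, then $\{i:\Phi_i(z)\ge1/2\}=S$ for some $z\in\mathbb R^w$.*

*Proof.* Let $z_j$ be the sum of the values sent by $a'_1,\dots,a'_m$ in coordinate $j$ during the run on $B_S$, or their maximum if this is a MAX coordinate. These values do not depend on the recipient. By induction on the layers, the run with input $z$ agrees on $V(A)$ with the run on $B_S$. Now apply (4.1). ∎

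**Lemma 4.6.** *Suppose that a ReLU 1-GNN with arbitrary real weights, $s$ neurons, depth $D$ and bandwidth $w$ computes $\mathcal Q_=$ on all graphs of order $4m$. Then $m\le2Dw\log_2(3sm^3)$.*

*Proof.* Let $A$ have vertices $a_1,\dots,a_m,c_1,\dots,c_m$ and edges $a_ic_j$ for $j\le i$. Then each $B_S$ has order $4m$.

Divide the run with input $z$ into stages: one for each FNN layer, one for each aggregation, and one for the final comparisons with $1/2$. There are at most $2D$ stages. We maintain a partition of $\mathbb R^w$ such that, on each part, all values computed so far are affine in $z$.

On one part, the outcomes of at most $J=2sm^3$ affine inequalities determine how the next stage acts. Indeed, an FNN layer needs at most $2ms$ inequalities, and an aggregation needs at most $2mw\binom{m+1}{2}$, where $w\le s$. In $\mathbb R^w$, any $J$ affine inequalities have at most $\sum_{j\le w}\binom Jj\le(J+1)^w$ joint outcomes. So the final partition has at most $(3sm^3)^{2Dw}$ parts. By Lemma 4.5 it has at least $2^m$. ∎

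**Theorem 4.7.** *Let $G$ have order $n\ge2$. Suppose that a ReLU 1-GNN with arbitrary real weights, $L\ge2$ layers, $s$ neurons, depth $D$ and bandwidth $w$ computes $\mathcal Q_=$ on all spanning subgraphs of $G$. Then, for an absolute constant $c>0$,*
$$w\ge\frac{c\cdot\mathrm{pl}_L(G)}{L^4D\,\log n\,\log(sn)}.$$

*Proof.* Let $m=\lfloor\mathrm{pl}_L(G)/(20000L^4\ln n)\rfloor\le n$. If $m\ge1$, then Theorem 1.4 and Lemma 3.2 show that the network computes $\mathcal Q_=$ at every vertex of every graph of order $4m$. So $m\le2Dw\log_2(3sn^3)$ by Lemma 4.6. This also holds if $m=0$. The assertion follows from $\mathrm{pl}_L(G)<20000L^4(m+1)\ln n$. ∎

Note that the network may be designed for the particular host graph $G$. Theorem 1.1 follows from Theorem 4.2 with $r=L$, and from Theorem 4.7 applied to a graph attaining $\mathrm{pl}_L(\mathcal C,n)$.

### 4.4 Consequences

Say that bandwidth $O(f(n))$ *suffices on* $\mathcal C$ if every query computed by a ReLU 2-GNN with SUM aggregation is computed on $\mathcal C$ by an efficient family of ReLU 1-GNNs of bandwidth $O(f(n))$.

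**Corollary 4.8.** *Let $\mathcal C$ be monotone.*

1. *If $\mathcal C$ omits a tree, bandwidth $O(1)$ suffices on $\mathcal C$. Otherwise, every efficient family of ReLU 1-GNNs computing $\mathcal Q_=$ on $\mathcal C$ has bandwidth $n^{\Omega(1)}$.*
2. *Suppose that $\mathcal C$ contains all trees, and let $e(n)$ be the maximum number of edges of its graphs of order $n$. The infimum of the exponents $\gamma$ for which bandwidth $O(n^\gamma)$ suffices on $\mathcal C$ is*
$$\alpha=\limsup_{n\to\infty}\frac{\log(e(n)/n)}{\log n}.$$
3. *Suppose that $\mathcal C$ contains all trees and has bounded degeneracy. Then $\mathrm{pl}_L(\mathcal C,n)=\Theta(n^{1/L})$ for fixed $L$. To compute $\mathcal Q_=$ on $\mathcal C$ by ReLU 1-GNNs of polynomial size and polylogarithmic depth and bandwidth, $\Theta(\log n/\log\log n)$ layers are necessary and sufficient.*

*Proof.* For the lower bounds we may pad networks with idle layers. The complete $m$-ary tree of height $L$ has at most $(m+1)^L$ vertices. So if $\mathcal C$ contains all trees, Lemma 3.1(1) gives
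$$\mathrm{pl}_L(\mathcal C,n)\ge\lfloor n^{1/L}\rfloor-1.\tag{4.2}$$

For (1), combine Lemma 3.1(2) with Theorem 4.2, and (4.2) with Theorem 4.7.

For (2), note that $\alpha\ge0$. By monotonicity, the graphs of order $n$ in $\mathcal C$ are $O(n^{\alpha+\varepsilon})$-degenerate for every $\varepsilon>0$. Hence $\mathrm{pl}_L(\mathcal C,n)=O(n^{\alpha+\varepsilon+1/L})$ by Lemma 3.1(3). Conversely, a graph of order $n$ with $e(n)$ edges has a subgraph of minimum degree at least $e(n)/n$, so $\mathrm{pl}_L(\mathcal C,n)\ge e(n)/n$. Now apply Theorem 1.1.

For (3), the first assertion follows from (4.2) and Lemma 3.1(3). Theorem 4.2 with $r=\Theta(\log n/\log\log n)$ gives polylogarithmic depth and bandwidth. Conversely, Theorem 4.7 and (4.2) force $n^{1/L}$ to be polylogarithmic. ∎

## 5 Uniform Dichotomy

An expansion of the ordered field of reals is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. Definitions may use parameters. The field itself is o-minimal, and so is its expansion by $\exp$ [15]. We use the following standard fact [9, Chapter 3]: for every definable $Z\subseteq\mathbb R\times\mathbb R^j$, the number of connected components of $\{t:(t,y)\in Z\}$ is bounded independently of $y$.

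### 5.1 Proof of Theorem 1.2

*(1) implies (2).* The 2-GNN for $\mathcal Q_=$ from Section 2.2 is definable.

*(2) implies (3).* Suppose that a definable 1-GNN $\mathfrak N$ computes $\mathcal Q_=$ on all trees. Every rooted graph is $L$-covered by a tree, for every $L$. So by Lemma 3.2, $\mathfrak N$ computes $\mathcal Q_=$ on all graphs.

Apply the construction of Section 4.3 to the disjoint union $A$ of $m$ stars, where $a_i$ is the centre of a star with $i$ leaves. In the run with input $z$, the leaves of a star always have equal states. If each sends the value $t$, the centre uses $z_j+it$, $(z_j+it)/(m+i)$ or $\max\{z_j,t\}$. Composing these expressions with the functions of $\mathfrak N$ gives a single definable function $\Phi$ on $\mathbb R_{>0}^2\times\mathbb R^w$ such that $\Phi_i(z)=\Phi(i,m,z)$ for all $m$ and all $i\in[m]$.

Let $S$ consist of the even numbers in $[m]$. By Lemma 4.5, for some $z$ the set $\{\xi>0:\Phi(\xi,m,z)\ge1/2\}$ contains exactly the even members of $[m]$. It therefore has at least $\lfloor m/2\rfloor$ components. Since $m$ is arbitrary, this contradicts the fact above.

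*(3) implies (1).* Choose $r\ge2$ such that $\mathcal C$ omits a tree of order at most $r$. By monotonicity and Lemma 3.1(2), we have $\mathrm{pl}_r(G)\le r$ for all $G\in\mathcal C$. Let $k=r$. The 1-GNN spends $r-2$ layers on computing $U_1,\dots,U_{r-2}$. It then replaces each layer of the 2-GNN using Lemma 4.1, with $\mathbb K=\mathbb R$ and $g=\mathsf{msg}$. For MEAN, we append the constant coordinate $1$ to $g$ and divide by the resulting degree.

It remains to find definable functions $\mathsf{gather}$ and $\mathsf{fit}$. Let $|M|\le k$. For every linear form $\psi$, the vector $\mu(M)$ determines $|M|$ and the first $k$ power sums of $\psi(M)$. By Newton's identities, it determines the multiset $\psi(M)$. Some linear form is injective on the union of any two given finite multisets, so $\mu(M)$ determines $M$. For each size $j\le k$, the lexicographically sorted list of $M$ is thus the unique sorted solution of a system of polynomial equations, and is a definable function of $\mu(M)$. This gives $\mathsf{gather}$.

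For each $y\in M$, some product of fewer than $k$ affine functions is $1$ at $y$ and $0$ at the other points of $M$. Hence interpolating maps of degree at most $k$ exist. Their coefficient vectors form an affine space, and we let $\mathsf{fit}$ return its unique element of least Euclidean norm. This is definable. On all other arguments, we let both functions be $0$. ∎

The last implication gives more than is stated: on $\mathcal C$, the 1-GNN reproduces the output of the 2-GNN exactly, for arbitrary real initial states.

### 5.2 The Role of Arithmetic

The uniform simulation multiplies and extracts roots. For a single ReLU 1-GNN with SUM aggregation, omitting a tree is not enough. We show this with an invariant modelled on the nice polynomials of [10].

**Example 5.1.** Let $K'_{m,n}$ be $K_{m,n}$ with every edge subdivided once. No such graph contains a tree with two adjacent vertices of degree $3$. A ReLU 2-GNN with SUM aggregation can compute $\sigma(v)=\sum_{u\in N(v)}\deg(u)$ and then test whether $\sum_{u\in N(v)}|2\deg(u)-\sigma(v)|=0$. At a subdividing vertex, this tests whether $m=n$.

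Now fix a ReLU 1-GNN with SUM aggregation. For each of its neurons there are a constant $c$ and univariate polynomials $f,g$ such that, for all large $m,n$, the neuron has the value

- $c+\delta f(m+n)$ at each original vertex of degree $\delta$;
- $g(m+n)$ at each subdividing vertex.

Affine combinations preserve this form. So does $\mathrm{relu}$, since each expression eventually has a constant sign, the same for $\delta=m$ and $\delta=n$. Summation yields $\delta g(m+n)$ and $2c+(m+n)f(m+n)$, respectively. Thus for large $n$, the 1-GNN does not distinguish the subdividing vertices of $K'_{n,n}$ from those of $K'_{n-1,n+1}$.

## 6 Conclusions

On a monotone class, the cost of eliminating targeted messages is governed by how quickly its graphs can be peeled. The cost is constant if the class omits a tree, and polynomial for efficient families otherwise. Theorem 1.4 does not mention GNNs, and it may be useful for carrying other lower bounds for anonymous local algorithms from small graphs to arbitrary monotone classes.

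We leave three questions open. Our simulations do not cover 2-GNNs with MAX aggregation, because evaluating polynomials commutes with sums but not with maxima. Does Theorem 1.2 extend to them? The number $L+2d-4$ of layers in Theorem 1.1 is optimal for $d=2$. Is it optimal for all $d$? Finally, what is the classification for classes that are only closed under induced subgraphs?

## A Details Omitted from Section 3

*Proof of Lemma 3.1.* (1) Peel with threshold $m-1$. By induction on $i$, every vertex of the tree at height at least $i$ belongs to $U_i$. So does every vertex of a subgraph of minimum degree at least $m$. In both cases $U_r\ne\emptyset$.

(2) Peel with threshold $r-1$. Then $U_r\neq\emptyset$, and each vertex of $U_{i+1}$ has at least $r$ neighbours in $U_i$. Root the given tree and embed it greedily, placing the vertices of depth $i$ in $U_{r-i}$. Fewer than $r$ vertices are in use before each step, so a free neighbour is always available.

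(3) Let $\kappa=\mathrm{pl}_r(G)$, assume $\kappa\ge1$, and peel with threshold $\kappa-1$. The graph $G[U_i]$ has at most $a|U_i|$ edges, so $\kappa|U_{i+1}|\le2a|U_i|$. Since $U_r\ne\emptyset$, we obtain $\kappa\le|U_{r-1}|\le n(2a/\kappa)^{r-1}$. ∎

## B Details Omitted from Section 4

*Proof of Lemma 4.3.* Every function $f:\{0,\dots,J\}\to\mathbb Q$ can be written as
$$f(x)=f(0)+\sum_{j=0}^{J-1}c_j\,\mathrm{relu}(x-j),\tag{B.1}$$
with $c_0=f(1)-f(0)$ and $c_j=f(j+1)-2f(j)+f(j-1)$ for $j\ge1$. So tables of polynomial size can be evaluated in depth two. This covers reduction modulo $P$, and hence sums. For a function of constantly many arguments, apply a table to $\sum_iy_iP^{i-1}$.

For a product of $t$ arguments we use discrete logarithms, as in [5]. Fix a generator of $\mathbb F_P^*$. Let $\mathrm{dl}(y)\in\{0,\dots,P-2\}$ be the discrete logarithm of $y\ne0$, and let $\mathrm{dl}(0)=tP$. The integer $\sum_i\mathrm{dl}(y_i)\le t^2P$ determines the product, so one more table suffices. ∎

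*Proof of Lemma 4.4.* The vector $\mu(M)$ consists of the power sums $\sigma_j=\sum_{y\in M}y^j$ for $0\le j\le k$. Consider
$$E(T)=\prod_{y\in M}(1-yT),\qquad R(T)=\sum_{i=0}^k\frac1{i!}\Big(-\sum_{j=1}^k\frac{\sigma_j}{j}T^j\Big)^i.$$
Then $E\equiv R\pmod{T^{k+1}}$. Indeed, with the elements of $M$ as indeterminates, this is the identity $E=\exp(\log E)$ over $\mathbb Q$. Its denominators only involve primes up to $k$, so it also holds over $\mathbb F_P$.

We have $\deg R\le k^2<P$. The values $R(0),\dots,R(k^2)$ are easy functions of $\mu(M)$ by Lemma 4.3, and the coefficients of $R$ are fixed linear combinations of these values. Since $\deg E\le k$, the coefficients of $E$ are easy.

The multiplicity $\nu(y)$ of $y\ne0$ in $M$ is the order of vanishing of $E$ at $1/y$. As $k<P$,
$$\nu(y)=\sum_{i=0}^{k-1}\prod_{j=0}^{i}[\![E^{(j)}(1/y)=0]\!].$$
So all $P-1$ multiplicities are easy, and hence so is $\mathsf{gather}(x,\mu(M))=\sum_{y\ne0}\nu(y)g(x,y)$.

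For $\mathsf{fit}$, take the Lagrange polynomial
$$F(T)=\sum_{y:\,\nu(y)\ne0}g(y,x)\prod_{y'\ne y:\,\nu(y')\ne0}\frac{T-y'}{y-y'}.$$
Let the sum and the product range over all nonzero $y$ and all nonzero $y'\ne y$, replacing absent summands by $0$ and absent factors by $1$. Each of $F(0),\dots,F(k)$ is then a sum of products of functions of constantly many arguments, and is easy. The coefficients of $F$ are fixed linear combinations of these values. ∎
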